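# Demand and supply without instruments: non-parametric identification and estimation from independent additive shocks

Claude

*Autonomous unpublished manuscript*

**Summary** This paper considers markets for $J$ goods in which prices and quantities solve $P=U-g(Y)$ and $P=V+h(Y)$. The functions $g$ and $h$ are unknown, the shock vectors $U$ and $V$ are independent, and no instrument is observed. We assume a unique equilibrium, a condition that tells demand from supply, and positive continuous shock densities whose logarithms have bounded second differences. We show that: (a) $g$ and $h$ are identified up to constants unless both $U$ and $V$ have a Gaussian component, in which case observationally equivalent structures exist; (b) if neither has one, then under smoothness, compactness and rank conditions a minimum distance from independence estimator attains the pointwise rate of non-parametric regression, which cannot be improved; and (c) the Gaussian exception disappears in a Bertrand duopoly with increasing hazard, and in Bertrand mixed logit with a common price coefficient and bounded random coefficients.

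**Keywords:** *Demand estimation*, *Identification*, *Independence*, *Simultaneous equations*.

## 1. INTRODUCTION

Non-parametric identification of demand and supply normally rests on instruments, as in Matzkin (2008), Berry and Haile (2014, 2018) and Borusyak et al. (2026). Such variables can be hard to find, and the moment restrictions commonly built from them lead to ill-posed problems (see e.g. Hall and Horowitz, 2005). An old alternative, due to Leontief (1929), is to assume that the shifts of the two curves are unrelated. Frisch (1933) criticized the method, and with linear curves and normal shocks the assumption only bounds the slopes (Leamer, 1981). To our knowledge, it has not been determined when independence identifies curves of unknown form.

In this paper, we address that question for the system

$$P=U-g(Y),\qquad P=V+h(Y),\qquad U\perp V, \tag{1.1}$$

where $P\in\mathbb R^J$ contains prices or log prices and $Y$ contains quantities or market shares. Only $(P,Y)$ is observed. The coordinates of $U$ may depend on each other, and so may those of $V$. The supply relation $h$ may combine marginal costs with markups, so no model of conduct is needed.

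Our starting point is Komunjer and Santos (2010), who argue that one independence restriction should deliver both identification and estimation. Their general theory assumes identification. Their example, a duopoly version of Berry et al. (1995, BLP), uses the supply side to deal with endogenous prices, but absorbs the price coefficient into a nuisance function. With random marginal costs, that example takes the form (1.1), and we recover the entire demand curve.

The key to our analysis is an identity for the log density $L(p,y)$ of $P$ given $Y=y$. For every $p$ and any three quantities $y_1,y_2,y_3$, the model implies

$$W_\alpha(p;y_1,y_2,y_3)\equiv\sum_{(i,j,k)}\operatorname{sgn}(ijk)\,L\big(p+g(y_i)-h(y_j),\,y_k\big)=0, \tag{1.2}$$

where $\alpha=(g,h)$ and the sum runs over the six permutations of $(1,2,3)$. The unknown shock densities do not appear in (1.2). Under a unique equilibrium, a labelling condition, and support and tail conditions on the shocks, we use it to show that identification can fail only if both shocks have a Gaussian component. The result holds for every admissible pair of continuous curves, with no genericity or completeness condition. When neither shock has a Gaussian component, and under further regularity and rank conditions, the sample version of (1.2) estimates both curves as fast as a regression of $P$ on $Y$.

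For linear $g$ and $h$, identification from non-normality goes back to Darmois (1953), Skitovich (1953) and Ghurye and Olkin (1962); see Comon (1994) and Gouriéroux et al. (2017). We borrow from that literature the device of removing unknown functions by differencing. For unrestricted non-linear systems independence is not enough (Hyvärinen and Pajunen, 1999, Kolesár and Plagborg-Møller, 2024). Taleb and Jutten (1999), Mooij et al. (2011) and Buchholz et al. (2022) obtain positive results for other classes of non-linear maps.

The closest work in economics is MacKay and Miller (2025). They identify the price coefficient of a parametric demand system from a covariance restriction and a model of conduct. Matzkin (2016) combines independence among unobservables with parametric and exclusion restrictions in simultaneous equations. Rigobon (2003) replaces instruments with variance regimes, and Byrne et al. (2022) replace them with cost data. Minimum distance from independence (MDI) estimation originates with Manski (1983) and was developed for parametric systems by Brown and Wegkamp (2002).

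Section 2 presents the model and the identification theorem. Section 3 derives the rate of convergence, and Section 4 the limit distribution. Section 5 treats the BLP model, and Section 6 concludes. All proofs are in the Appendices.

## 2. IDENTIFICATION FROM INDEPENDENCE

Let $Y$ take values in an open set $\mathcal Y\subseteq\mathbb R^J$. The parameter space $\mathcal A$ is a set of pairs $\alpha=(g,h)$ of continuous maps from $\mathcal Y$ to $\mathbb R^J$. It contains the true value $\alpha_0=(g_0,h_0)$. For $\alpha\in\mathcal A$, define

$$U_\alpha\equiv P+g(Y),\qquad V_\alpha\equiv P-h(Y),\qquad \lambda_\alpha\equiv g+h,$$

and write $U$, $V$ and $\lambda_0$ for their values at $\alpha_0$. Equilibrium requires $\lambda_0(Y)=U-V$. Constants can be moved from the curves into the shocks, so $\alpha_0$ can at best be identified up to additive constants.

**ASSUMPTION 2.1.** *(a) $U\perp V$; (b) $U$ and $V$ have densities $e^{\ell_U}$ and $e^{\ell_V}$, with $\ell_U,\ell_V:\mathbb R^J\to\mathbb R$ continuous; (c) for $\ell\in\{\ell_U,\ell_V\}$,*

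$$\sup_{u\in\mathbb R^J,\ \|w\|\le1}|\ell(u+w)-2\ell(u)+\ell(u-w)|<\infty .$$

Assumption 2.1(c) holds if the log density is Lipschitz or has a bounded Hessian. It covers the normal, Student, logistic and Laplace laws, and finite normal mixtures with a common covariance. No moments are required. Observed covariates can be accommodated by imposing all assumptions conditionally on them.

**ASSUMPTION 2.2.** *For all $\alpha=(g,h)$ and $\tilde\alpha=(\tilde g,\tilde h)$ in $\mathcal A$: (a) $\lambda_\alpha$ is a homeomorphism from $\mathcal Y$ onto $\mathbb R^J$; (b) for every $t\ne0$, neither $t'(g+\tilde h)$ nor $t'(\lambda_\alpha+\lambda_{\tilde\alpha})$ attains both a maximum and a minimum on $\mathcal Y$.*

Assumption 2.2(a) says that every value of the shocks yields exactly one equilibrium. Assumption 2.2(b) tells demand from supply. Some such condition is necessary, since $(-h_0,-g_0)$ simply exchanges the two shocks. It holds if $\mathcal Y$ is convex, every $g$ is a strictly monotone map and every $h$ is a monotone map, because both functions then increase strictly in the direction $t$. Section 5 verifies it without monotone supply.

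**LEMMA 2.1.** *Let Assumptions 2.1 and 2.2(a) hold and let $\alpha\in\mathcal A$. If $U_\alpha\perp V_\alpha$, then $W_\alpha\equiv0$.*

We say that a random vector has a *Gaussian component* if, after a non-singular linear change of coordinates, one coordinate is normal and independent of the rest. For $J=1$ this means that it is normal. Define the linear space

$$\mathcal N_U\equiv\{v\in\mathbb R^J:\ \text{the directional derivative }\partial_v\ell_U\text{ is an affine function}\},$$

and define $\mathcal N_V$ likewise. Then $U$ has a Gaussian component if and only if $\mathcal N_U\ne\{0\}$; see Appendix A. Our main result is the following.

**THEOREM 2.1.** *Let Assumptions 2.1 and 2.2 hold and let $\alpha\in\mathcal A$.*

*(a) If $W_\alpha\equiv0$, then up to additive constants $g-g_0$ takes values in $\mathcal N_U$ and $h-h_0$ takes values in $\mathcal N_V$.*

*(b) If at least one of $U$ and $V$ has no Gaussian component, then $U_\alpha\perp V_\alpha$ if and only if $\alpha-\alpha_0$ is constant.*

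*(c) If both have a Gaussian component, there is a family $\{\alpha_\epsilon:|\epsilon|<\epsilon_0\}$ through $\alpha_0$ that satisfies Assumption 2.2, with $U_{\alpha_\epsilon}\perp V_{\alpha_\epsilon}$ and with $\alpha_\epsilon-\alpha_0$ non-constant for $\epsilon\ne0$.*

Under part (b), one cross-section of prices and quantities determines $2J$ functions of $J$ variables, together with the shocks in every market, up to location. Nothing is assumed about the distributions of the competing residuals $U_\alpha$ and $V_\alpha$ beyond their independence. Part (a) is informative even when identification fails: $t'g_0$ remains identified up to a constant for every $t$ orthogonal to $\mathcal N_U$.

The proof takes the Fourier transform of (1.2) in $p$. Each non-zero frequency present in the log densities produces a closed quadrilateral in the complex plane. Its sides have fixed lengths and rotate as $y$ varies. Assumption 2.2 forces it to be a parallelogram, which ties the competing curves to the true ones. The only directions left free are those in which the log densities have no non-zero frequency, and these are the Gaussian directions.

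Assumption 2.1(c) cannot simply be dropped. Let $J=1$ and let $e^U$ and $e^V$ be independent standard exponentials. Then $S=e^U/(e^U+e^V)$ is a function of $Y$ and is independent of $R=e^U+e^V$, the property studied by Lukacs (1955). Let $\tilde S$ be the increasing transformation of $S$ that has the Beta$(3/2,1/2)$ law. The variables $\log(R\tilde S)$ and $\log(R(1-\tilde S))$ are independent, and they equal $U_\alpha$ and $V_\alpha$ for a different pair of curves. The maps $g+h$, $g+h_0$ and $g_0+h$ are all increasing homeomorphic transformations of $\lambda_0$, so $\{\alpha_0,\alpha\}$ satisfies Assumption 2.2. Sasada and Uozumi (2022) survey related independence-preserving maps.

## 3. RATE OF CONVERGENCE

Equation (1.2) involves the curves at only three points at a time. It therefore leads to a finite dimensional minimum distance problem.

Let $z_1\in\mathcal Y$ be a point at which we normalize the curves, and let $z_2\neq z_1$ be the point of interest. Draw $z_3,z_4,\ldots$ independently from a positive density on $\mathcal Y$ and hold them fixed. The results below hold for almost every draw. Let $\phi_1,\phi_2,\ldots$ be smooth, compactly supported functions on $\mathbb R^J$ such that no non-zero continuous function is orthogonal to all of them.

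Let $w_{q,l}(\alpha)$ be the vector with entries

$$\int\phi_s(p)\,W_\alpha(p;z_i,z_j,z_k)\,dp,\qquad i<j<k\le q,\quad s\le l .$$

Functions of $y$ alone cancel from (1.2), so $L$ may be replaced by the logarithm of the joint density $f$ of $(P,Y)$. We define $\hat w_{q,l}$ by replacing $L$ with $\log\max\{\hat f,1/n\}$, where

$$\hat f(p,y)\equiv\frac1{nb_n^{2J}}\sum_{i=1}^nK\Big(\frac{P_i-p}{b_n}\Big)K\Big(\frac{Y_i-y}{b_n}\Big).$$

For a fixed integer $m$, the MDI estimator is

$$\hat\alpha\in\arg\min_{\alpha\in\mathcal A}\|\hat w_{m,m}(\alpha)\|^2. \tag{3.1}$$

**ASSUMPTION 3.1.** *(a) $\{P_i,Y_i\}_{i=1}^n$ are i.i.d.; (b) $f$ exists, is positive, and has $\beta$ continuous derivatives for an integer $\beta>J$; (c) $\mathcal A$ is compact under locally uniform convergence, and $\alpha(z_1)=0$ for all $\alpha\in\mathcal A$; (d) $K$ is a bounded, compactly supported kernel of order $\beta$, and $b_n=n^{-\rho}$ with $0<\rho<1/(3J)$.*

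**ASSUMPTION 3.2.** *(a) $\ell_U$ and $\ell_V$ have bounded continuous second derivatives; (b) neither $U$ nor $V$ has a Gaussian component; (c) for every $d\in\mathbb R^J$, the function $v'\nabla\ell_U(\cdot+d)+w'\nabla\ell_V$ is constant only if $v=w=0$.*

For an example of $\mathcal A$, let $\mathcal Y=\mathbb R^J$. Take all normalized pairs with Lipschitz constant at most $M$, with $h$ monotone and $g$ strongly monotone with modulus $1/M$.

Assumption 3.2(b) is stronger than the condition in Theorem 2.1(b) because (1.2) makes no use of the marginal distribution of $Y$. Assumption 3.2(c) is a rank condition. It says that the scores for the two location parameters $g_0(y)$ and $h_0(y)$ in the law of $P$ given $Y=y$ are linearly independent. Assumption 3.2 holds, for instance, when $U$ is multivariate Student and $V$ has independent logistic coordinates.

The vector $w_{q,l}$ depends on $\alpha$ only through $\gamma\equiv(\alpha(z_2),\ldots,\alpha(z_q))$, and is a smooth function of $\gamma$. Let $\gamma_0$ and $\hat\gamma$ correspond to $\alpha_0$ and $\hat\alpha$, and let $\Gamma$ be the Jacobian of $w_{q,l}$ at $\gamma_0$.

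**LEMMA 3.1.** *Under Assumptions 2.1, 2.2, 3.1 and 3.2, for every sufficiently large $q$ there is an $l$ such that $\Gamma$ has full column rank.*

Finitely many restrictions thus determine the curves at finitely many points in a stable way, and no ill-posed inversion is involved.

**THEOREM 3.1.** *Let Assumptions 2.1, 2.2, 3.1 and 3.2 hold, and fix $q$ and $l$ as in Lemma 3.1. There is an $m_0$ such that, for every fixed $m\ge m_0$,*

$$\hat\gamma-\gamma_0=O_p(r_n),\qquad r_n\equiv b_n^\beta+(nb_n^J)^{-1/2}.$$

*In particular, $\rho=1/(2\beta+J)$ gives $\hat\alpha(z_2)-\alpha_0(z_2)=O_p(n^{-\beta/(2\beta+J)})$.*

This is the rate of Stone (1980) for a regression on $J$ variables, although $f$ has $2J$ arguments. The thresholds for $q$, $l$ and $m$ depend on the true structure, the grid and $\mathcal A$, but not on $n$.

To see that the rate is optimal, let $\eta:\mathbb R^J\to\mathbb R^J$ be smooth and compactly supported with $\eta(0)\ne0$. With $b_n=n^{-1/(2\beta+J)}$, set

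$$\eta_n(y)\equiv b_n^\beta\,\eta\big((y-z_2)/b_n\big),\qquad \alpha_n\equiv(g_0+\eta_n,\ h_0-\eta_n).$$

The set consisting of $\alpha_0$ and the $\alpha_n$ satisfies Assumption 2.2. Under $\alpha_n$ the density of the data is $f(p+\eta_n(y),y)$, whose derivatives up to order $\beta$ are locally bounded uniformly in $n$.

**THEOREM 3.2.** *Under the assumptions of Theorem 3.1, no estimator of $g(z_2)$ has error $o_p(n^{-\beta/(2\beta+J)})$ under both $\alpha_0$ and $\alpha_n$, even if the shock densities are known.*

## 4. ASYMPTOTIC NORMALITY

The estimator (3.1) may lie on the boundary of $\mathcal A$. We therefore take one unconstrained Gauss–Newton step from it. Let $\hat\Gamma$ be the Jacobian of $\hat w_{q,l}$ at $\hat\gamma$, and define

$$\tilde\gamma\equiv\hat\gamma-(\hat\Gamma'\hat\Gamma)^{-1}\hat\Gamma'\hat w_{q,l}(\hat\gamma).$$

Collecting terms, we can write $w_{q,l}(\gamma_0)=\sum_{k\le q}\int\psi_k(p)\log f(p,z_k)\,dp$. Each entry of $\psi_k$ is either zero or the difference of two translates of some $\phi_s$. Let

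$$\Omega\equiv\int K^2(x)\,dx\ \sum_{k\le q}\int\frac{\psi_k(p)\psi_k(p)'}{f(p,z_k)}\,dp .$$

**THEOREM 4.1.** *Let the assumptions of Theorem 3.1 hold, with $m\ge m_0$ and $\rho>1/(2\beta+J)$. Then*

$$\sqrt{nb_n^J}\,(\tilde\gamma-\gamma_0)\xrightarrow{\mathcal L}N\big(0,\ (\Gamma'\Gamma)^{-1}\Gamma'\Omega\Gamma(\Gamma'\Gamma)^{-1}\big).$$

## 5. EXAMPLE: DIFFERENTIATED PRODUCTS

### *5.1. The model*

A consumer obtains utility $U_j-P_j+\varepsilon_j$ from product $j=1,\ldots,J$, and zero from an outside good. Here $U_j$ is unobserved quality measured in money. The taste vector $\varepsilon$ has an unknown distribution that is the same in all markets. Market shares are then $Y=\sigma(U-P)$ for an unknown function $\sigma$.

If $\varepsilon$ has a positive density, $\sigma$ is a homeomorphism from $\mathbb R^J$ onto $\mathcal Y=\{y:y_j>0,\ \sum_jy_j<1\}$ (Berry, 1994, Norets and Takahashi, 2013). Demand therefore satisfies (1.1) with $g=\sigma^{-1}$.

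Price derivatives of demand depend only on $U-P=g(Y)$. Hence Bertrand, Cournot and collusive markups are all functions of $Y$. A natural objection to independence is that better products cost more to make, so we allow for this and write

$$P=\mu(Y)+\Theta U+\omega. \tag{5.1}$$

The unknown function $\mu$ contains the markup and the part of marginal cost that varies with output. The matrix $\Theta$ is also unknown.

**ASSUMPTION 5.1.** *(a) $\varepsilon$ has a positive density on $\mathbb R^J$; (b) $\Theta$ is diagonal with entries in $[0,1)$; (c) $\mu$ is continuous, and stays bounded when one share $y_j$ tends to zero with the other $y_k$ fixed; (d) $g+\mu$ is a homeomorphism onto $\mathbb R^J$; (e) $(U,\omega)$ satisfies Assumption 2.1.*

**THEOREM 5.1.** *In the class of structures satisfying Assumption 5.1, suppose that the true $U$ or the true $\omega$ has no Gaussian component. Then the law of $(P,Y)$ identifies $\Theta$, and identifies $g$ and $\mu$ up to constants.*

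In particular, the shares $\sigma(g(Y)-\Delta)$ that would follow any price change $\Delta$ are identified in each market.

### *5.2. Gaussian shocks*

Knowledge of the supply side can remove the Gaussian exception. We consider two models with Bertrand pricing and marginal costs that do not vary with output.

The first is the duopoly of Komunjer and Santos (2010), with an unknown taste distribution and with random costs in place of their common cost. Let $P$, $U$ and $V$ be the differences between the two firms' prices, qualities and marginal costs. Firm 1's share is $Y=F(U-P)$. The cdf $F$ is symmetric and twice continuously differentiable, with a positive density and an increasing hazard rate. The first-order conditions give (1.1) with

$$g=F^{-1},\qquad h(y)=(2y-1)g'(y). \tag{5.2}$$

The second is the mixed logit model with any number of products and any ownership pattern:

$$\sigma_j(\delta)=E\left[\frac{e^{a\delta_j+\nu_j}}{1+\sum_ke^{a\delta_k+\nu_k}}\right]. \tag{5.3}$$

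The coefficient $a>0$ is unknown, and $\nu$ is a bounded random vector with unknown law. Here $V$ is the vector of marginal costs and $h$ is the Bertrand markup. We assume that $g+h$ is a homeomorphism onto $\mathbb R^J$.

**THEOREM 5.2.** *Consider either model, with shocks satisfying Assumption 2.1. Within that class, the law of $(P,Y)$ identifies $g$ and $h$ up to constants, whether or not the shocks have Gaussian components.*

## 6. CONCLUSION

When shocks enter inverse demand and supply additively, their independence can replace instruments. Under Assumptions 2.1 and 2.2, the only obstacle is the one familiar from linear models, namely Gaussian components on both sides of the market. Under the further conditions of Section 3, the curves can be estimated at the regression rate.

The analysis does not cover heterogeneous price coefficients, multiple equilibria or shocks with restricted support. We have not classified the exceptions that arise without Assumption 2.1(c). The data-driven choice of $m$ and the finite-sample behaviour of the estimator also remain to be studied.

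## APPENDIX A: NOTATION AND DEFINITIONS

We write $\mathrm i$ for the imaginary unit, $a\lesssim b$ for inequality up to a constant, and $\Delta_w\ell(u)\equiv\ell(u+w)-2\ell(u)+\ell(u-w)$. Derivatives of non-smooth functions are taken in the sense of distributions. For three functions on $\mathcal Y$ and a given triple of points, let

$$[f_1,f_2,f_3]\equiv\sum\operatorname{sgn}(ijk)\,f_1(y_i)f_2(y_j)f_3(y_k).$$

This determinant vanishes for all triples if and only if the three functions are linearly dependent.

*Growth.* Assumption 2.1(c) gives $e^{\ell(u)}\lesssim e^{\ell(u+w)}+e^{\ell(u-w)}$ for $\|w\|\le1$. Integrating over $w$ shows that both densities are bounded. Hence $U-V$ has a positive continuous density $f_{U-V}$.

Summing second differences along rays gives $|\ell(u)|\lesssim1+\|u\|^2$. So $\ell_U$ and $\ell_V$ are tempered distributions, and we denote their Fourier transforms by $T_1$ and $T_2$. Passing from $\ell$ to $\ell(\cdot+x)$ multiplies the transform by $e^{\mathrm it'x}$.

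*Gaussian components.* For $v\in\mathcal N_U$, write $\partial_v\ell_U(u)=-(M_Uv)'u-m_U(v)$, where $M_U$ and $m_U$ are linear on $\mathcal N_U$. Then

$$\ell_U(u+v)=\ell_U(u)-(M_Uv)'u-m_U(v)-\tfrac12v'M_Uv. \tag{A.1}$$

Integrability of the density along lines forces $v'M_Uv>0$ for $v\ne0$. Scale $v$ so that $v'M_Uv=1$. By (A.1), $N\equiv(M_Uv)'U+m_U(v)$ is then standard normal and independent of $U-vN$, which lies in a hyperplane. Thus $U$ has a Gaussian component. Conversely, a Gaussian component makes the log density a sum of a quadratic in one coordinate and a function of the others, so $\mathcal N_U\ne\{0\}$. We use the same notation for $V$.

## APPENDIX B: PROOFS FOR SECTION 2

**Proof of Lemma 2.1:** Since $\lambda_0$ is a homeomorphism, conditioning on $Y=y$ is the same as conditioning on $U-V=\lambda_0(y)$. Therefore

$$L(p,y)=\ell_U(p+g_0(y))+\ell_V(p-h_0(y))-\log f_{U-V}(\lambda_0(y)). \tag{B.1}$$

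In particular, $L$ is continuous and the law of $Y$ has full support. Because $P$ has a positive density given $Y$, the residuals $U_\alpha$ and $V_\alpha$ have positive densities, say $e^{\tilde\ell_U}$ and $e^{\tilde\ell_V}$. If they are independent, the same argument gives

$$L(p,y)=\tilde\ell_U(p+g(y))+\tilde\ell_V(p-h(y))+c(y) \tag{B.2}$$

for almost every $p$, and for all $y$ in a set of probability one.

Substitute (B.2) into (1.2). The term $\tilde\ell_U(p+g(y_i)+g(y_k)-h(y_j))$ is symmetric in $(i,k)$. The term $\tilde\ell_V(p+g(y_i)-h(y_j)-h(y_k))$ is symmetric in $(j,k)$, and $c(y_k)$ is symmetric in $(i,j)$. All three alternating sums vanish. So $W_\alpha=0$ on a dense set, and hence everywhere by continuity. □

**LEMMA B.1.** *Let Assumption 2.2 hold, let $\alpha\in\mathcal A$ and let $t\ne0$. Suppose that complex numbers $a_1,a_2,b_1,b_2$ satisfy*

$$a_1e^{\mathrm it'g_0}+a_2e^{-\mathrm it'h_0}=b_1e^{\mathrm it'g}+b_2e^{-\mathrm it'h}\quad\text{on }\mathcal Y. \tag{B.3}$$

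*If $a_1\ne0$, then $t'(g-g_0)$ is constant. If $a_2\ne0$, then $t'(h-h_0)$ is constant.*

**Proof:** Taking moduli gives $|a_1e^{\mathrm it'\lambda_0}+a_2|=|b_1e^{\mathrm it'\lambda_\alpha}+b_2|$. Both $t'\lambda_0$ and $t'\lambda_\alpha$ map onto $\mathbb R$. Comparing maxima and minima shows that $(|b_1|,|b_2|)$ is a permutation of $(|a_1|,|a_2|)$. Also, $\mathcal Y$ is connected, so a continuous real function $\vartheta$ is constant whenever $e^{\mathrm i\vartheta}$ is.

Suppose $a_2=0\ne a_1$. Then one of $b_1,b_2$ vanishes, so either $t'(g-g_0)$ or $t'(g_0+h)$ is constant. Assumption 2.2(b) excludes the latter. The case $a_1=0\ne a_2$ is symmetric.

Now suppose $a_1a_2\ne0$. Set $\vartheta_0=t'\lambda_0+\arg(a_1/a_2)$ and $\vartheta=t'\lambda_\alpha+\arg(b_1/b_2)$. Equality of the moduli gives $\cos\vartheta=\cos\vartheta_0$. Each set $\{k\pi<\vartheta_0<(k+1)\pi\}$ is homeomorphic to a slab, and so is connected. On it, $\vartheta$ equals $\pm\vartheta_0$ plus a multiple of $2\pi$, with a fixed sign.

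If the signs differed on two adjacent slabs, $\vartheta$ would have a local extremum on their common boundary. This is impossible, since $\vartheta$ is an open map. By continuity, either $\vartheta-\vartheta_0$ or $\vartheta+\vartheta_0$ is therefore a constant multiple of $2\pi$. Assumption 2.2(b) excludes the second case.

Hence $t'(\lambda_\alpha-\lambda_0)$ is constant. With $\zeta\equiv e^{\mathrm i\vartheta_0}$, equation (B.3) becomes

$$|a_1|\zeta+|a_2|=c\,e^{\mathrm it'(h_0-h)}\big(|b_1|\zeta+|b_2|\big) \tag{B.4}$$

for a constant $c$ of modulus one. If $|a_1|=|b_1|$, then $ce^{\mathrm it'(h_0-h)}=1$ on the dense set $\{\zeta\ne-1\}$. So $t'(h-h_0)$ is constant, and then so is $t'(g-g_0)$.

It remains to exclude $|a_1|=|b_2|\ne|a_2|=|b_1|$. Let $r<1$ be the ratio of the smaller modulus to the larger. Then (B.4) gives

$$c\,e^{\mathrm it'(h_0-h)}=\Big(\zeta\,\frac{1+r\bar\zeta}{1+r\zeta}\Big)^{\pm1},$$

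with the plus sign when $|a_1|>|a_2|$. Up to a constant, $2\operatorname{Arg}(1+r\zeta)$ thus equals $t'(g_0+h)$ in the plus case and $t'(g+h_0)$ in the minus case. This is a continuous function of $\zeta$, and $\zeta$ covers the unit circle. It attains a maximum and a minimum, contrary to Assumption 2.2(b). □

**LEMMA B.2.** *Let Assumption 2.1 hold and let $Z_1,Z_2$ be linear subspaces of $\mathbb R^J$. Let $\mathcal M$ be a family of pairs $(m_1,m_2)$ of smooth complex functions on $\mathbb R^J$ such that:*

*(i) $m_1T_1+m_2T_2=0$ for every pair;*

*(ii) $m_r$ vanishes on $Z_r$ for $r=1,2$ and every pair;*

*(iii) if $t\ne0$ and $m_1(t)a_1+m_2(t)a_2=0$ for every pair, then $a_r\ne0$ implies $t\in Z_r$.*

*Then $Z_1^\perp\subseteq\mathcal N_U$ and $Z_2^\perp\subseteq\mathcal N_V$.*

**Proof:** We use the following standard fact. If $b$ is a bounded function whose transform $\hat b$ is supported in a subspace $Z$, then

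$$\partial_vb=0\quad\text{for all }v\in Z^\perp. \tag{B.5}$$

Indeed, $\hat b$ has some finite order $N$. It therefore annihilates every test function whose derivatives up to order $N$ vanish on its support (Hörmander, 1990, Theorem 2.3.3). So $(t'v)^{N+1}\hat b=0$. Every mollification of $b$ is then a bounded polynomial along lines parallel to $v$, and so is constant along them.

Let $t_0\notin Z_1\cup Z_2$. By (iii), two pairs in $\mathcal M$ form a matrix that is invertible at $t_0$, and hence near $t_0$. By (i), $T_1$ and $T_2$ vanish near $t_0$. Both are thus supported in $Z_1\cup Z_2$.

Next let $t_0\in Z_2\setminus Z_1$. By (iii) with $(a_1,a_2)=(1,0)$, some pair has $m_1(t_0)\ne0$. Choose $\|w\|\le1$ and a ball around $t_0$, disjoint from $Z_1$, on which $m_1\ne0$ and $\cos t'w\ne1$. For any smooth $\chi$ with compact support in this ball,

$$\chi T_2=\frac{\chi}{2\cos t'w-2}\ \widehat{\Delta_w\ell_V}.$$

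This is the transform of the convolution of a Schwartz function with a bounded function, and it is supported in $Z_2$. By (B.5), $(t'v)\chi T_2=0$ for all $v\in Z_2^\perp$.

By (ii) and Taylor's formula, $m_2$ is a sum of such linear forms $t'v$ times smooth functions. So $\chi m_2T_2=0$, and (i) gives $\chi m_1T_1=0$. Hence $T_1$ vanishes near $t_0$, and we conclude that $T_1$ is supported in $Z_1$.

Finally, apply (B.5) to $\Delta_w\ell_U$. For $v\in Z_1^\perp$ and $\|w\|\le1$ we obtain $\Delta_w\partial_v\ell_U=0$. Dividing by $\|w\|^2$ and letting $w\to0$ along rays shows that all second derivatives of $\partial_v\ell_U$ vanish. Thus $v\in\mathcal N_U$. The argument for $Z_2$ is symmetric. □

**Proof of Theorem 2.1:** (a) Let $Z_1$ be the set of $t$ for which $t'(g-g_0)$ is constant, and define $Z_2$ likewise from $h-h_0$. Substitute (B.1) into $W_\alpha=0$ and take the Fourier transform in $p$. For each triple of points this gives condition (i) of Lemma B.2, with

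$$m_1(t)=\big[e^{\mathrm it'g},\,e^{-\mathrm it'h},\,e^{\mathrm it'g_0}\big],\qquad m_2(t)=\big[e^{\mathrm it'g},\,e^{-\mathrm it'h},\,e^{-\mathrm it'h_0}\big].$$

Condition (ii) holds because two of the functions in $m_r$ are proportional when $t\in Z_r$.

Under the hypothesis of (iii), the functions $e^{\mathrm it'g}$, $e^{-\mathrm it'h}$ and $a_1e^{\mathrm it'g_0}+a_2e^{-\mathrm it'h_0}$ are linearly dependent. The first two are linearly independent because $t'\lambda_\alpha$ maps onto $\mathbb R$. So (B.3) holds, and Lemma B.1 gives (iii).

Lemma B.2 now yields the claim, since the increments of $g-g_0$ lie in $Z_1^\perp$ and those of $h-h_0$ lie in $Z_2^\perp$.

(b) Constant shifts preserve independence. Conversely, let $U_\alpha\perp V_\alpha$ and suppose $\mathcal N_U=\{0\}$. By Lemma 2.1 and part (a), $g-g_0$ is constant, and we may take the constant to be zero. Then $\tilde\ell_U=\ell_U$ in (B.2).

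Comparison with (B.1) shows that, for almost every $y$, the densities of $V+h_0(y)$ and $V_\alpha+h(y)$ are proportional, and hence equal. No probability law is invariant under a non-zero translation, so $h-h_0$ is constant. The case $\mathcal N_V=\{0\}$ is symmetric.

(c) By Appendix A, we can write $U=U^\circ+vN_1$ and $V=V^\circ+wN_2$. Here $U^\circ,V^\circ,N_1,N_2$ are mutually independent, and $N_1,N_2$ are standard normal. Up to constants, $N_1=\kappa_1'U$ and $N_2=\kappa_2'V$. Define

$$g_\epsilon=g_0+\epsilon\,v\kappa_2'\lambda_0,\qquad h_\epsilon=h_0-\epsilon^*w\kappa_1'\lambda_0,\qquad \epsilon^*=\frac{\epsilon}{1+\epsilon\kappa_2'v+\epsilon\kappa_1'w}.$$

Since $\lambda_0(Y)=U-V$, the residual $U_{\alpha_\epsilon}$ is a function of $U^\circ$ and $(1+\epsilon\kappa_2'v)N_1-\epsilon N_2$. Similarly, $V_{\alpha_\epsilon}$ is a function of $V^\circ$ and $\epsilon^*N_1+(1-\epsilon^*\kappa_1'w)N_2$. The choice of $\epsilon^*$ makes these two jointly normal variables uncorrelated. So the residuals are independent.

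For $\epsilon_0$ small, each of the maps $g_\epsilon+h_{\epsilon'}$ and $\lambda_{\alpha_\epsilon}+\lambda_{\alpha_{\epsilon'}}$ is an invertible matrix times $\lambda_0$. This verifies Assumption 2.2. □

## APPENDIX C: PROOFS FOR SECTION 3

For $A,B:\mathcal Y\to\mathbb R^J$, define

$$F_y(p)\equiv A(y)'\nabla\ell_U(p+g_0(y))+B(y)'\nabla\ell_V(p-h_0(y)).$$

For every $(g,h)$, the sum in (1.2) vanishes when $L(p,y)$ is replaced by $\ell_U(p+g(y))+\ell_V(p-h(y))$. Differentiate this identity at $\alpha_0$ in the direction $(A,-B)$. It follows that the derivative of $W_\alpha$ in that direction is minus the left-hand side of

$$\sum\operatorname{sgn}(ijk)\,F_{y_k}\big(p+g_0(y_i)-h_0(y_j)\big)=0. \tag{C.1}$$

**LEMMA C.1.** *Let Assumptions 2.1, 2.2(a) and 3.2(a)–(b) hold. If $A$ and $B$ are continuous and satisfy (C.1) for all $p$ and all triples, then they are constant.*

**Proof:** Let $Z_1$ and $Z_2$ be the sets of $t$ for which $t'A$ and $t'B$, respectively, are constant. The Fourier transform of (C.1) gives conditions (i) and (ii) of Lemma B.2, with

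$$m_1=\big[e^{\mathrm it'g_0},\,e^{-\mathrm it'h_0},\,(t'A)e^{\mathrm it'g_0}\big],\qquad m_2=\big[e^{\mathrm it'g_0},\,e^{-\mathrm it'h_0},\,(t'B)e^{-\mathrm it'h_0}\big].$$

Under the hypothesis of (iii), there are $b_1,b_2$ such that

$$a_1(t'A)e^{\mathrm it'\lambda_0}+a_2t'B=b_1e^{\mathrm it'\lambda_0}+b_2 .$$

If $a_2=0\ne a_1$, then $t'A=(b_1+b_2e^{-\mathrm it'\lambda_0})/a_1$. This is real everywhere only if $b_2=0$, so $t\in Z_1$. The case $a_1=0\ne a_2$ is symmetric.

If $a_1a_2\ne0$, set $c_r=b_r/a_r$ and $\zeta=(a_1/a_2)e^{\mathrm it'\lambda_0}$. Then

$$(t'A-c_1)\zeta+(t'B-c_2)=0.$$

Taking imaginary parts at a point where $\zeta>0$, and at one where $\zeta<0$, shows that $c_1$ and $c_2$ are real. Hence $t'A=c_1$ and $t'B=c_2$ on the dense set where $\zeta$ is not real, and so everywhere.

This proves (iii). Lemma B.2 and Assumption 3.2(b) give $Z_1=Z_2=\mathbb R^J$. □

**Proof of Lemma 3.1:** Almost surely, the points $z_k$ are distinct and dense in $\mathcal Y$. Since $Y$ has a positive density and $\lambda_0(Y)$ has a density, each $\lambda_0(z_j)$ with $j\ge3$ has an absolutely continuous law. By Kronecker's theorem, the $J+1$ vectors $\lambda_0(z_3),\ldots,\lambda_0(z_{J+3})$ almost surely generate a dense subgroup of $\mathbb R^J$. Fix a draw with these properties.

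Let $\mathcal K_q$ be the space of arrays $(A(z_k),B(z_k))_{k\le q}$ that vanish at $z_1$ and satisfy (C.1) for all $p$ and all triples from $z_1,\ldots,z_q$. Since $\alpha_0(z_1)=0$, equation (C.1) for the triple $(z_1,z_j,y)$ reads

$$F_y(p+g_0(z_j))-F_y(p-h_0(z_j))=F_{z_j}(p+g_0(y))-F_{z_j}(p-h_0(y)). \tag{C.2}$$

Consider these equations for all $p$ and $3\le j\le J+3$. Their left-hand sides form a linear function of $(A(y),B(y))$. If they all vanish, then $F_y$ has the periods $\lambda_0(z_j)$ and is therefore constant. Assumption 3.2(c) then gives $A(y)=B(y)=0$. So this linear function is injective for every $y\in\mathcal Y$.

It follows that the restriction map $\mathcal K_{q+1}\to\mathcal K_q$ is injective for $q\ge J+3$. The dimensions therefore stabilize, and for large $q$ every element of $\mathcal K_q$ extends to a solution on the whole sequence $(z_k)$.

Fix such a solution and a point $y^*\in\mathcal Y$. By injectivity, we can select $2J$ of the scalar equations (C.2) whose coefficient matrix is invertible at $y^*$. Their coefficients and right-hand sides are continuous in $y$. Near $y^*$, the solution is thus the restriction to the grid of a continuous function.

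Since the grid is dense, the solution extends continuously to $\mathcal Y$ and satisfies (C.1) for all triples. By Lemma C.1 it is constant, and hence zero. So $\mathcal K_q=\{0\}$ for large $q$.

For such a $q$, the null space of $\Gamma$ decreases to $\mathcal K_q$ as $l$ grows. Being finite dimensional, it equals $\{0\}$ for some finite $l$. □

**LEMMA C.2.** *Let Assumption 3.1 hold. Fix $y\in\mathcal Y$ and a smooth, compactly supported $\phi$. Uniformly over $x$ in a compact set,*

$$\int\phi(p-x)\big[\log\max\{\hat f,1/n\}-\log f\big](p,y)\,dp=G_n(x)+O(b_n^\beta)+o_p(r_n),$$

*where $G_n(x)\equiv\int\phi(p-x)\,[(\hat f-E\hat f)/f](p,y)\,dp$. Moreover, $\sup_x|G_n(x)|=O_p((nb_n^J)^{-1/2})$.*

**Proof:** Only $p$ in a compact set matters, and there $f(p,y)$ is bounded above and away from zero. Treating the cases $\hat f\ge f/2$ and $\hat f<f/2$ separately gives

$$\big|\log\max\{\hat f,1/n\}-\log f-(\hat f-f)/f\big|\lesssim(\log n)(\hat f-f)^2 .$$

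The bias of $\hat f$ is $O(b_n^\beta)$ and its variance is $O(1/(nb_n^{2J}))$. The integrated remainder is therefore $O_p\big((b_n^{2\beta}+1/(nb_n^{2J}))\log n\big)$. This is $o_p(r_n)$ because $0<\rho<1/(3J)$.

The term $G_n(x)$ is the centred sample mean of

$$b_n^{-J}K\Big(\frac{Y_i-y}{b_n}\Big)\int\frac{\phi(p-x)}{f(p,y)}\,b_n^{-J}K\Big(\frac{P_i-p}{b_n}\Big)dp. \tag{C.3}$$

The integral in (C.3) is bounded, and vanishes unless $P_i$ lies in a fixed compact set. So $E[G_n(x)^2]\lesssim1/(nb_n^J)$. The same bound holds for each derivative of $G_n$ in $x$. By Sobolev's inequality, the supremum of $|G_n|$ on a ball is bounded by a multiple of the $L^2$ norms of its derivatives up to order $J$. This proves the last claim. □

**Proof of Theorem 3.1:** By Lemma 3.1 and $w_{q,l}(\gamma_0)=0$, there is an $\epsilon>0$ such that

$$\|\gamma-\gamma_0\|\lesssim\|w_{q,l}(\gamma)\|\quad\text{whenever }\|\gamma-\gamma_0\|\le\epsilon. \tag{C.4}$$

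The set $\mathcal A_\epsilon\equiv\{\alpha\in\mathcal A:\|\gamma-\gamma_0\|\ge\epsilon\}$ is compact. Its closed subsets $\{\alpha\in\mathcal A_\epsilon:w_{m,m}(\alpha)=0\}$ decrease with $m$. A point in all of them would satisfy $W_\alpha\equiv0$ by continuity. It would then equal $\alpha_0$, by Theorem 2.1(a) and Assumptions 3.1(c) and 3.2(b), which is impossible.

Hence one of these subsets is empty. So there is an $m_0\ge\max\{q,l\}$ such that $\|w_{m,m}\|$ is bounded away from zero on $\mathcal A_\epsilon$ for every $m\ge m_0$.

Fix such an $m$. The shifts $g(z_i)-h(z_j)$ with $i,j\le m$ are bounded over $\mathcal A$, so Lemma C.2 gives $\sup_{\mathcal A}\|\hat w_{m,m}-w_{m,m}\|=O_p(r_n)$. By (3.1) and $w_{m,m}(\alpha_0)=0$,

$$\|w_{q,l}(\hat\gamma)\|\le\|w_{m,m}(\hat\alpha)\|\le2\sup_{\mathcal A}\|\hat w_{m,m}-w_{m,m}\|=O_p(r_n).$$

Thus $\hat\alpha\notin\mathcal A_\epsilon$ with probability tending to one, and (C.4) completes the proof. □

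**Proof of Theorem 3.2:** Passing from $\alpha_0$ to $\alpha_n$ leaves $Y$ unchanged and replaces $P$ by $P-\eta_n(Y)$. For one observation, the Kullback–Leibler divergence of the perturbed law from the true law is $E[L(P,Y)-L(P-\eta_n(Y),Y)]$.

The same expression with $-\eta_n$ in place of $\eta_n$ is also a divergence, and so is non-negative. By Assumption 3.2(a), the sum of the two is at most a multiple of

$$E\|\eta_n(Y)\|^2=O(b_n^{2\beta+J})=O(1/n).$$

The divergence for the whole sample is thus bounded by a constant $C$. For any event $E$ we then have $\Pr_{\alpha_n}(E)\log(1/\Pr_{\alpha_0}(E))\le C+\log2$. So events that are asymptotically negligible under $\alpha_0$ are also negligible under $\alpha_n$.

An estimator equal to $g_0(z_2)+o_p(b_n^\beta)$ under $\alpha_0$ therefore has the same property under $\alpha_n$. But the target under $\alpha_n$ is $g_0(z_2)+b_n^\beta\eta(0)$. □

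## APPENDIX D: PROOFS FOR SECTION 4

**Proof of Theorem 4.1:** Apply Lemma C.2 to the derivatives of the $\phi_s$. This shows that the Jacobian of $\hat w_{q,l}$ converges in probability to that of $w_{q,l}$, uniformly on compact sets. By Theorem 3.1, $\hat\Gamma=\Gamma+o_p(1)$ and

$$\hat w_{q,l}(\hat\gamma)=\hat w_{q,l}(\gamma_0)+\Gamma(\hat\gamma-\gamma_0)+o_p(r_n).$$

Consequently,

$$\tilde\gamma-\gamma_0=-(\Gamma'\Gamma)^{-1}\Gamma'\hat w_{q,l}(\gamma_0)+o_p(r_n).$$

Since $\rho>1/(2\beta+J)$, we have $b_n^\beta=o((nb_n^J)^{-1/2})$. By Lemma C.2, $\hat w_{q,l}(\gamma_0)$ is, up to $o_p(r_n)$, a centred sample mean. Its summands are the sums over $k\le q$ of the variables (C.3), with $z_k$ in place of $y$ and $\psi_k$ in place of $\phi(\cdot-x)$.

For large $n$, the terms for different $k$ have disjoint supports. Their means are bounded. A change of variables shows that $b_n^J$ times the variance of a summand converges to $\Omega$. After normalization each summand is bounded by $O((nb_n^J)^{-1/2})$, so Lindeberg's theorem applies. □

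## APPENDIX E: DETAILS OF THE BLP EXAMPLE

**Proof of Theorem 5.1:** Substituting $U=P+g(Y)$ into (5.1) gives (1.1) with

$$h=(I-\Theta)^{-1}(\mu+\Theta g),\qquad V=(I-\Theta)^{-1}\omega,\qquad g+h=(I-\Theta)^{-1}(g+\mu).$$

Assumptions 2.1 and 2.2(a) follow from Assumption 5.1.

To verify Assumption 2.2(b), fix $t\ne0$ and pick $j$ with $t_j\ne0$. Let $y_j\to0$ with the other inside shares fixed, and write $\delta=g(y)$. For each $k$, the outside share is at most $\Pr(\delta_k+\varepsilon_k\le0)$, so $\delta_k$ is bounded above. Also $y_k\le\Pr(\delta_k+\varepsilon_k\ge0)$, so $\delta_k$ is bounded below for $k\ne j$. Finally $\delta_j\to-\infty$, since a finite limit point would satisfy $\sigma_j(\delta)=0$.

These facts hold for every structure in the class. Along this path, each function in Assumption 2.2(b) therefore equals $t_j(c_1g_j+c_2\tilde g_j)+O(1)$ with $c_1>0$ and $c_2\ge0$. It is thus unbounded.

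Theorem 2.1(b) now identifies $g$ and $h$ up to constants. Along the same path $h_j/g_j\to\Theta_{jj}/(1-\Theta_{jj})$. This identifies $\Theta$, and then $\mu=(I-\Theta)h-\Theta g$ is identified up to a constant. □

**Proof of Theorem 5.2:** Consider two observationally equivalent structures, the second marked by tildes.

*The duopoly.* The function $(1-y)g'(y)$ is the reciprocal of the hazard rate, so it decreases in $y$. By symmetry of $F$, $yg'(y)$ increases. Hence $h$ is increasing. Since $g$ is an increasing homeomorphism onto $\mathbb R$, Assumption 2.2 holds.

Suppose that the curves differ by more than constants. Applying Theorem 2.1(b) to each structure shows that all four shocks are normal. Let $x(y)\equiv\Phi^{-1}(F_Y(y))$, where $\Phi$ is the standard normal cdf and $F_Y$ is the cdf of $Y$. Let $s^2\equiv\operatorname{Var}U+\operatorname{Var}V$. Then $g+h=sx$ up to a constant, so $x$ is differentiable, increasing and onto $\mathbb R$.

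Set $a_1=\operatorname{Var}U/s$ and $a_2=\operatorname{Var}V/s$. Conditioning on $U-V$ gives $\operatorname{Var}(P\mid Y)=a_1a_2$ and, up to constants,

$$g(y)=a_1x(y)-E[P\mid Y=y],\qquad h(y)=a_2x(y)+E[P\mid Y=y].$$

The same formulas hold for the second structure. Since the structures differ and $a_1a_2=\tilde a_1\tilde a_2$, the numbers $\tilde a_1-a_1$ and $\tilde a_2-a_2$ are non-zero and of opposite sign. By (5.2),

$$(2y-1)\,x'(y)=\frac{\tilde a_2-a_2}{\tilde a_1-a_1}\,x(y)+\text{constant}.$$

As $y\to1$, the left-hand side is non-negative while the right-hand side tends to $-\infty$. This is a contradiction.

*Mixed logit.* Call a function *regular* if, near $y=0$, it agrees with a function that is real analytic in a full neighbourhood of the origin.

Let $x_j=e^{a\delta_j}$. Since $\nu$ is bounded, $\sigma_j$ is $x_j$ times a function of $x$ that is analytic and positive near $x=0$. By the inverse function theorem, $g-a^{-1}\log y$ is regular, where the logarithm is taken by coordinates. Moreover, $g$ is analytic on $\mathcal Y$, because $\sigma$ is analytic with a strictly diagonally dominant Jacobian.

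Let $s_j$ denote the ratio inside the expectation in (5.3). Let $D_{jk}=E[s_js_k]/y_j$ when products $j$ and $k$ have the same owner, and $D_{jk}=0$ otherwise. The first-order conditions give $h=a^{-1}(I-D)^{-1}\mathbf 1$. The matrix $D$ is regular and vanishes at the origin, so $h$ is regular. Letting one share tend to zero near the origin now verifies Assumption 2.2(b).

Set $A=\tilde g-g$, $B=h-\tilde h$ and $\tilde\lambda=\tilde g+\tilde h$. By Lemma 2.1 and Theorem 2.1(a), after a shift by constants, $A$ takes values in $\mathcal N_U$ and $B$ in $\mathcal N_V$. Equating the two conditional densities gives, for all $c\in\mathbb R^J$ and $y\in\mathcal Y$,

$$\tilde\ell_U(c+\tilde\lambda)+\tilde\ell_V(c)=\ell_U(c+\tilde\lambda-A)+\ell_V(c-B)+\iota(y).$$

Near the origin, $\iota$ is the log of the ratio of the Jacobian determinants of $g+h$ and $\tilde\lambda$. Each determinant is $\prod_jy_j^{-1}$ times a regular function that is positive at the origin. So $\iota$ is regular.

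Let $\varphi_1=\tilde\ell_U-\ell_U$ and $\varphi_2=\tilde\ell_V-\ell_V$. By (A.1),

$$\varphi_1(c+\tilde\lambda)+\varphi_2(c)=(M_UA)'(c+\tilde\lambda)+(M_VB)'c+q_U(A)+q_V(B)+\iota, \tag{E.1}$$

where $q_U(v)\equiv m_U(v)-\frac12v'M_Uv$ and $q_V$ is defined likewise.

The right-hand side of (E.1) is affine in $c$. Take second differences in $c$ and recall that $\tilde\lambda$ maps onto $\mathbb R^J$. This shows that $\Delta_w\varphi_1$ and $\Delta_w\varphi_2$ are opposite constants for every $w$. Hence $\varphi_1(u)=\frac12u'Ru+r'u+\text{constant}$ with $R$ symmetric, and $\varphi_2$ is quadratic with Hessian $-R$. Matching the terms linear in $c$, and then setting $c=0$, gives

$$R\tilde\lambda=M_UA+M_VB+\text{constant}, \tag{E.2}$$

$$\tfrac12\tilde\lambda'R\tilde\lambda+r'\tilde\lambda=(M_UA)'\tilde\lambda+q_U(A)+q_V(B)+\iota+\text{constant}. \tag{E.3}$$

Near the origin, $B$ and $\iota$ are bounded and $\tilde\lambda=\tilde a^{-1}\log y+O(1)$. Also $A=\tau\tilde\lambda+O(1)$, with $\tau\equiv1-\tilde a/a<1$.

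Suppose $\tau\ne0$, and let $\log y$ tend to infinity along rays in the open negative orthant. Since $A$ takes values in $\mathcal N_U$, we obtain $\mathcal N_U=\mathbb R^J$. Then (E.2) gives $R=\tau M_U$, and the quadratic terms of (E.3) give $\tau/2=\tau-\tau^2/2$. This forces $\tau=1$, a contradiction.

Hence $\tilde a=a$, the function $A$ is regular, and (E.2) gives $R=0$. By (E.3), $(M_UA-r)'\log y$ is regular. Analytic continuation once around $y_j=0$ in the complex plane adds $2\pi\mathrm i(M_UA-r)_j$ to this expression, but leaves a regular function unchanged. So $M_UA=r$ near the origin.

Since $M_U$ is injective, $A$ is constant near the origin, and by analyticity it is constant on $\mathcal Y$. The argument for Theorem 2.1(b) then shows that $B$ is constant as well. □
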